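# Privacy-Preserving Selection from Very Large Output Spaces with Concentrated Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The result of a genomic study is often one element of a set $R$ so large that $\ln|R|$ far exceeds the number $n$ of patients. The exponential mechanism, including its distance-score form, has no useful general guarantee in this regime. We show that under $(\epsilon,\delta)$-differential privacy it is enough for the score of each single candidate to be concentrated. If patients are sampled independently and their scores have sub-exponential spread $s$, our mechanism selects a candidate within $\alpha\ge s$ of the best using
$$n=O\!\left(\frac{s}{\alpha}\cdot\frac{\ln|R|}{\epsilon}+\frac{\ln(1/\delta)}{\epsilon}\right)$$
patients, in time linear in $|R|$. Privacy holds on all inputs, and the first term is optimal for small $\delta$.

We also determine the cost of releasing all $m$ allele frequencies of a cohort whose kinship matrix has largest eigenvalue at most $\lambda$. For $\lambda\ge16$, $\delta\le m^{-3}$ and $C\ln(1/\delta)/\epsilon\le n\le cm$, the optimal mean squared error per SNP is
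$$\Theta\!\left(\min\left\{1,\ \frac{m\,(1+\min\{\epsilon\lambda,\ln(1/\delta)\})}{\epsilon^2n^2}\right\}\right).$$
For unrelated patients this improves on the Gaussian mechanism by a factor of order $\ln(1/\delta)$.

**Keywords:** Differential privacy, exponential mechanism, private selection, allele frequencies

## 1. INTRODUCTION

Aggregate statistics from a genome-wide association study (GWAS) can reveal who took part in it [18]. Differential privacy prevents this, but it is hard to achieve when a study reports on $m$ single-nucleotide polymorphisms (SNPs) and enrolls only $n\ll m$ patients.

Johnson and Shmatikov [20] proposed a general tool for such studies. Their *distance-score mechanism* runs the exponential mechanism [26] and scores an output by the number of records that must change to make it correct. It is defined for any output space $R$. They applied it only to short outputs, and argued that a space of exponential size, such as the set of all block partitions of a region, is out of reach. Indeed, the data can change the probability of an output by a factor of at most $e^{\epsilon n}$, which cannot overcome $|R|$ competitors unless $n\gtrsim\ln|R|/\epsilon$. Later general versions of the mechanism likewise need $n$ to be at least the dimension of the output divided by $\epsilon$ [4, 19, 24].

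Below this threshold, the standard methods add Gaussian noise or assemble the output one SNP at a time. They need an output that splits into coordinates. They also pay a factor $\sqrt{\ln(1/\delta)}$ that is absent from the lower bounds for independent SNPs [21, 28].

**Our contributions.** We develop a *tilted distance-score mechanism* that works below the threshold on arbitrary finite output spaces. Throughout, $\epsilon\le1$ and $n$ is at least a constant times $\ln(1/\delta)/\epsilon$.

1. **Selection.** Suppose that patients are sampled independently and that each candidate's per-patient score has sub-exponential spread $s$. When $\epsilon n\le\ln|R|$, the selected candidate is within $O(s\ln|R|/(\epsilon n))$ of the best (Theorem 4). This is the guarantee of the exponential mechanism with the range of the score replaced by its spread. Nothing is assumed about how different candidates are related. The bound extends to arbitrary statistics with sub-Gaussian sampling error, and it is optimal for small $\delta$ (Theorem 7).
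2. **SNP panels.** For independent SNPs, choosing $k$ of them under arbitrary constraints costs order $\sqrt k$ rather than $k$ (Corollary 2). For plain top-$k$ selection this meets the lower bound of Steinke and Ullman [28] up to a constant factor.
3. **Allele frequencies.** We give a mechanism that releases all frequencies by solving polynomially many semidefinite programs (Theorem 5). Together with the Gaussian mechanism, it attains the optimal dependence on kinship in the range stated in the abstract (Theorem 6).

The table gives the order of the number of patients that suffices for constant average error per SNP, when the SNPs are independent, $k\le\sqrt m$ and $\ln(1/\delta)\le cm$. The earlier bounds do not need independence.

| Output | Earlier bound | This paper |
|---|---|---|
| $k$ SNPs, any constraints | $k\ln m/\epsilon$ [26] | $(\sqrt k\ln m+\ln\frac1\delta)/\epsilon$ |
| Top $k$ SNPs | $\sqrt{k\ln\frac1\delta}\,\ln m/\epsilon$ [10] | $(\sqrt k\ln m+\ln\frac1\delta)/\epsilon$ |
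| All frequencies | $\sqrt{m\ln\frac1\delta}/\epsilon$ [13] | $(\sqrt m+\ln\frac1\delta)/\epsilon$ |

Our assumptions are used only for accuracy. The results are theoretical: the constants are large, and the first two mechanisms enumerate $R$.

## 2. PRIVACY WITH LARGE OUTPUTS

**The counting barrier.** Let records be elements of $R$, and ask a mechanism to return $r$ with probability $1/2$ when all records equal $r$. On any fixed database, some $r$ has probability at most $1/|R|$. Group privacy then gives $1/2\le e^{\epsilon n}(1/|R|+n\delta)$. So pure privacy requires $n\ge\ln(|R|/2)/\epsilon$, even when patients do not vary at all. With $\delta>0$, this argument demands only about $\ln(1/\delta)/\epsilon$ patients.

**Crossing the barrier.** Give each candidate the weight $e^{\theta\cdot\text{score}}$. Compute the total weight twice, once with an optimistic robust estimate of every score and once with a pessimistic one. We show that privacy only requires the *ratio* of the two totals to be at most $e^{c\epsilon n}$.

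When scores have spread $s$, this ratio is $e^{O(\theta s)}$ for the relevant $\theta$, however many candidates there are. Some candidates have very unstable scores, but they carry little of the weight. We can therefore take $\theta\approx\epsilon n/s$, which gives error about $\ln|R|/\theta$.

**Where the gain arises.** The gain is large when the tolerated error exceeds the spread of one patient's score. For example, an allele count over $k$ independent SNPs has range $k$ but spread $\sqrt k$. We do not claim a comparable gain for weak disease associations, where the tolerated error is below the spread.

## 3. TECHNICAL PRELIMINARIES

A database $D$ consists of records $D_1,\dots,D_n$. We write $D\sim D'$ if one record is replaced. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all $D\sim D'$ and all events $E$. Mechanisms may return a failure symbol $\bot$.

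We take $0<\epsilon\le1$ and $0<\delta\le1/2$. The analyst may supply $J$ guesses for the spread, and $J=1$ unless stated otherwise. We set
$$\eta=\epsilon/3,\qquad L=\ln(5J/\delta),\qquad\text{and assume}\quad n\ge250L/\epsilon .$$
The letters $c,C$ denote positive constants. Norms are Euclidean or spectral unless marked.

**Genotypes.** For records in $\mathbb R^m$, let $\bar D$ be their mean and let $\Sigma_D=\frac1n\sum_i(D_i-\bar D)(D_i-\bar D)^\top$. The *kinship matrix* has entries $\langle D_i-\bar D,D_l-\bar D\rangle/m$. Its largest eigenvalue is $\lambda(D)=n\|\Sigma_D\|/m$.

A population on $[0,1]^m$ with mean $p$ is *$b$-local* if its coordinates split into independent blocks of at most $b$ SNPs. The blocks need not be known. Hoeffding's lemma, applied to each block, gives
$$\mathbb E\,e^{\langle v,x-p\rangle}\le e^{b\|v\|^2/8}\quad\text{for all }v.\tag{1}$$

**Standard tools.** We use four known facts.

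FACT 1 ([13, Section 3.6]). *Given $J$ queries of sensitivity 1 and a threshold $\tau$, the $\eta$-differentially private algorithm AboveThreshold scans the queries in order and returns an index or $\bot$. For any $x>0$, except with probability $2Je^{-\eta x/8}$, a returned query exceeds $\tau-x$ and every query passed over is below $\tau+x$.*

FACT 2. *Let $\mathcal M$ be $(\epsilon,\delta)$-differentially private. On databases that differ in at most $G$ records, it satisfies the privacy inequality with parameters $(G\epsilon,\,Ge^{G\epsilon}\delta)$. If $D\sim D'$ and $|\psi|\le B$, then*
$$\mathbb E\psi(\mathcal M(D))\le\mathbb E\psi(\mathcal M(D'))+2\epsilon\,\mathbb E|\psi(\mathcal M(D'))|+2\delta B .$$

The second statement follows by integrating the tails of the positive and negative parts of $\psi$.

FACT 3. *If $x_1,\dots,x_N$ are independent and satisfy (1), then $\|\sum_i(x_i-p)(x_i-p)^\top\|\le8b(N+m)$ except with probability $e^{-m}$.*

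To see this, let $X$ have rows $x_i-p$. For unit vectors $u,v$, the value $u^\top Xv$ exceeds $\sqrt{2b(N+m)}$ with probability at most $e^{-4(N+m)}$. Take a union bound over $1/4$-nets of sizes $9^N$ and $9^m$, on which the maximum is at least $\|X\|/2$.

FACT 4 ([15, 25]). *Suppose that a convex body in $\mathbb R^m$ contains a known unit ball and has diameter at most $B$. With $\mathrm{poly}(m,\ln B,1/\zeta,\ln(1/\beta))$ operations and membership tests, one can estimate its volume within a factor $e^{\pm\zeta}$ with probability $1-\beta$, and sample it uniformly up to total variation $\beta$.*

## 4. GWAS QUERIES

$\mathsf{Select}$ takes a finite set $R$, a real score $f(r,S)$ defined for candidates $r$ and subsamples $S$, and $J$ guesses for the spread. It returns a candidate with a high population score. Put
$$H=\ln|R|+L,\qquad t=\min\{\lfloor n/10\rfloor,\lceil24H/\epsilon\rceil\},\qquad T=5t .$$
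Then $24L\le\epsilon t\le25H$ and $T\le n/2$. Let $F(r)=\mathbb Ef(r,S)$, where $S$ consists of $n-T$ independent draws from the population. The *regret* of $r$ is $\max F-F(r)$.

DEFINITION 1. *The score has* spread $s$ *in either of the following cases.*

*(a) Averages: $f(r,S)$ is the mean of $\ell(r,x)$ over $x\in S$, and $\mathbb E\,e^{|\ell(r,x)-F(r)|/s}\le2$ for each $r$.*

*(b) General statistics: $\mathbb E\,e^{u(f(r,S)-F(r))}\le e^{u^2s^2/n}$ for each $r$ and all real $u$.*

The analyst declares which case is intended. As an example of (b), suppose that the SNPs are independent, that $f(r,\cdot)$ reads $k$ of them, and that it moves by at most $1/n$ when a single entry changes. McDiarmid's argument gives spread $\sqrt k$, although one patient can move the score by $k/n$.

$\mathsf{Panel}$ takes a bound $b$ and any catalog $R$ of $k$-element sets of SNPs, such as the sets that are connected in a gene network. It seeks a set of large total frequency. It is $\mathsf{Select}$ with $\ell(r,x)=\sum_{j\in r}x_j$ and the single guess $s=\sqrt{bk}$.

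$\mathsf{AllFreq}$ takes a kinship bound $\lambda$ and returns an estimate of the whole vector $\bar D$.

## 5. TILTED DISTANCE-SCORE MECHANISM

Call functions $w_h(r,D)$, indexed by consecutive integers $h$, a *chain* if
$$w_{h+1}(r,D')\le w_h(r,D)\quad\text{whenever }D'=D\text{ or }D'\sim D .$$
For a nonnegative chain on a measure space, let $Z_h(D)=\int w_h(r,D)\,dr$. We assume that these totals are positive and finite. The next lemma shows that privacy depends only on a ratio of totals.

LEMMA 1. *Let $P_D$ have density proportional to $\sum_{h=h_0}^{h_1}e^{\eta h}w_h(r,D)$, and let $D\sim D'$. If $e^{\eta h_0}Z_{h_0}\le\xi e^{\eta h_1}Z_{h_1}$ on both databases, where $\xi<1$, then $P_D(E)\le e^{2\eta}P_{D'}(E)+2\xi$ for every event $E$.*

PROOF. Let $W_D(E)$ be the unnormalized mass of $E$ and let $W_D$ be the total mass. Level $h_0$ contributes at most $\xi W_D$. Each higher level of $D$ is bounded by the preceding level of $D'$. Hence
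$$W_D(E)\le\xi W_D+e^\eta W_{D'}(E).$$
Exchanging the databases and taking $E$ to be the whole space gives $(1-\xi)W_{D'}\le e^\eta W_D$. Therefore $(1-\xi)P_D(E)\le\xi+e^{2\eta}P_{D'}(E)$, which implies the claim. ∎

Algorithm 1 takes a real-valued chain $q_0,\dots,q_T$ on a finite set $R$, together with *tilts* $\theta_1>\dots>\theta_J>0$. It privately looks for a tilt at which Lemma 1 applies with room to spare.

> **Algorithm 1** Tilted distance-score mechanism
>
> 1. For each $j$ and $h$, let $Z_h^j=\sum_{r\in R}e^{\theta_jq_h(r,D)}$.
> 2. Let $g_j(D)$ be the number of $i\in\{0,\dots,2t\}$ with $Z^j_{2t-i}\le e^{\eta t/2}Z^j_{3t+i}$.
> 3. Run AboveThreshold on $g_1,\dots,g_J$ with threshold $t+1$. If it returns $\bot$, return $\bot$.
> 4. If it returns $j$, return $r$ with probability proportional to $\sum_{h=2t}^{3t}e^{\eta h+\theta_jq_h(r,D)}$.

To see the link with [20], regard a pair $(r,\tau)$ as the claim that $r$ scores at least $\tau$. The number of levels $h$ with $q_h(r,D)\ge\tau$ is a distance score for this claim. Step 4 is a truncated distance-score mechanism on claims, with base measure $e^{\theta_j\tau}d\tau$, after which $\tau$ is discarded.

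THEOREM 1. *For every chain and every list of tilts, Algorithm 1 satisfies $(\epsilon,\,4Je^{-\epsilon t/24})$-differential privacy.*

PROOF. Fix $j$. By the chain property, if the inequality in step 2 holds for $i+1$ on $D$, then it holds for $i$ on $D$ and on each neighbor of $D$. Thus $g_j$ has sensitivity 1. Moreover, if $g_j(D)\ge2$, the inequality for $i=0$ holds on $D$ and on each neighbor. Lemma 1 then applies to step 4 with $\xi=e^{-\eta t/2}$.

By Fact 1, an index with $g_j(D)\le1$ is returned with probability at most $2Je^{-\eta t/8}$. The probability of each outcome of step 3 changes by a factor of at most $e^\eta$ between neighbors. Summing over these outcomes,
$$\Pr[\mathcal M(D)\in E]\le e^{3\eta}\Pr[\mathcal M(D')\in E]+2e^{-\eta t/2}+2Je^{-\eta t/8}.\qquad∎$$

## 6. QUERY MECHANISMS

### 6.1 Selection and SNP panels

For a set of indices $B$, let $D_B$ be the corresponding subsample. For $0\le h\le T$ define
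$$q_h(r,D)=\max_{A\subseteq[n],\ |A|=n-T+h}\ \ \min_{B\subseteq A,\ |B|=n-T}f(r,D_B).\tag{2}$$
In case (a) this is a trimmed mean. It averages the values $\ell(r,D_i)$ that remain after the $h$ largest and the $T-h$ smallest are dropped. The running time is then linear in $|R|$ and polynomial in $n$ and $J$. In case (b) it may also be exponential in $n$.

$\mathsf{Select}$ runs Algorithm 1 on (2), with one tilt $\theta(s)$ for each guess $s$:
$$\text{(a)}\quad\theta(s)=\frac{n\gamma}{2s},\qquad\gamma=\min\left\{\frac{\epsilon}{400(2+\ln(n/T))},\ \sqrt{\frac{\epsilon T}{800n}}\right\};$$
$$\text{(b)}\quad\theta(s)=\frac{\epsilon t}{48s}\sqrt{\frac nK},\qquad K=\ln\left(2\binom nT\right).$$

THEOREM 2. $\mathsf{Select}$ *and* $\mathsf{Panel}$ *satisfy $(\epsilon,\delta)$-differential privacy.*

PROOF. Let $A$ attain $q_{h+1}(r,D')$. Remove from $A$ the index where $D$ and $D'$ differ, or any index if $A$ contains none. The databases agree on the remaining set, and the inner minimum has not decreased. So (2) is a chain. Apply Theorem 1 with $\epsilon t\ge24L$. ∎

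### 6.2 All allele frequencies

Here we replace enumeration by a chain of convex bodies. Put
$$\kappa=\frac{\lambda m}{n},\qquad\rho=\frac{360\,m\sqrt{1+\epsilon\lambda}}{\epsilon n}.$$
Informally, level $h$ contains a point $z+\rho v$ if $h$ of the records are clustered around $z$, and are tightly clustered in the direction $v$. We use a semidefinite relaxation of this condition.

Let $\mathbf e=(1,0,\dots,0)\in\mathbb R^{m+1}$. Let $A_i=[\,D_i\mid-I_m\,]$, so that $A_i$ maps $(1,z)$ to $D_i-z$. A *level-$h$ witness* consists of vectors $z,v\in\mathbb R^m$ and symmetric matrices $M,M_1,\dots,M_n$ of order $m+1$ such that
$$M\mathbf e=(1,z),\qquad0\preceq M_i\preceq M,\qquad\sum_iM_i\succeq hM,\qquad\|v\|\le1,\tag{3}$$
and such that $Q=\frac1n\sum_iA_iM_iA_i^\top$ satisfies
$$u^\top Qu\le2+2\kappa\left(\|u\|^2-2\langle u,v\rangle+1\right)\quad\text{for all }u\in\mathbb R^m.\tag{4}$$
Condition (4) says that a quadratic in $u$ is nonnegative, so it is a linear matrix inequality. Define the convex set
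$$\mathcal K_h(D)=\{z+\rho v+w:\ (z,v)\text{ is part of a level-}h\text{ witness},\ \|w\|\le1\}.$$

Setting one $M_i$ to zero turns a level-$(h+1)$ witness into a level-$h$ witness that does not depend on record $i$. Hence the indicator functions of the sets $\mathcal K_h(D)$ form a chain.

Let $V$ be the volume of a ball of radius $\rho$. The key property is that, on *every* database, the bodies are barely wider than such a ball.

LEMMA 2. *If $h\ge3n/4$, then $\mathcal K_h(D)$ has diameter at most $2\rho\,(1+\frac{\epsilon n}{100m})$ and volume at most $e^{\epsilon n/100}V$.*

PROOF. Take two witnesses, marking the second with primes, and a unit vector $u$. Since $(M-M_i)\otimes(M'-M_i')\succeq0$, condition (3) gives
$$\sum_iM_i\otimes M_i'\succeq\sum_i\left(M_i\otimes M'+M\otimes M_i'-M\otimes M'\right)\succeq\frac n2\,M\otimes M'.\tag{5}$$

Let $\mathbf u=(0,u)$ and $a_i=A_i^\top u=\langle u,D_i\rangle\mathbf e-\mathbf u$. For every $i$,
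$$\omega:=\mathbf u\otimes\mathbf e-\mathbf e\otimes\mathbf u=\mathbf e\otimes a_i-a_i\otimes\mathbf e .$$
Both $\mathbf e^\top M_i\mathbf e$ and $\mathbf e^\top M_i'\mathbf e$ are at most 1, so the second expression for $\omega$ yields
$$\omega^\top(M_i\otimes M_i')\,\omega\le2a_i^\top M_ia_i+2a_i^\top M_i'a_i.\tag{6}$$
The first expression yields $(\mathbf e\otimes\mathbf e)^\top(M\otimes M')\,\omega=\langle u,z-z'\rangle$. By Cauchy–Schwarz, (5) and (6),
$$\langle u,z-z'\rangle^2\le\omega^\top(M\otimes M')\,\omega\le4\,(u^\top Qu+u^\top Q'u).$$

Let $\sigma=2-\langle u,v-v'\rangle\ge0$. Apply (4) at $u$ for the first witness and at $-u$ for the second. This bounds the last expression by $16(1+\kappa\sigma)$. Hence
$$\langle u,(z+\rho v)-(z'+\rho v')\rangle\le4+4\sqrt{\kappa\sigma}+2\rho-\rho\sigma\le2\rho+4+4\kappa/\rho .$$

Including the unit ball, the diameter is at most $2\rho(1+3/\rho+2\kappa/\rho^2)$. By the choice of $\rho$, we have $3/\rho\le\epsilon n/(120m)$ and $2\kappa/\rho^2\le\epsilon n/(64800m)$. This proves the first claim. The second follows from the isodiametric inequality, which says that a ball has the largest volume among sets of a given diameter. ∎

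Let $V_\bot=e^{-\epsilon n/100}V$. $\mathsf{AllFreq}$ picks $h\in\{\lceil3n/4\rceil,\dots,n\}$ with probability proportional to $e^{\eta h}(\operatorname{vol}\mathcal K_h+V_\bot)$. It then returns $\bot$ with probability $V_\bot/(\operatorname{vol}\mathcal K_h+V_\bot)$, and otherwise a uniform point of $\mathcal K_h$. In stating its cost we assume that semidefinite programs are solved exactly, and we do not track bit complexity.

THEOREM 3. $\mathsf{AllFreq}$ *satisfies $(\epsilon,\delta)$-differential privacy. So does an approximate implementation that uses $\mathrm{poly}(m,n,\ln(2+\lambda))$ operations and semidefinite programs of polynomial size.*

PROOF. Add $\bot$ to the output space as an atom of weight $V_\bot$ at every level. The weights still form a chain. By Lemma 2, the ratio of the first total to the last is at most $1+e^{\epsilon n/50}$ on every database. The first and last levels are $\lfloor n/4\rfloor\ge n/5$ apart. So Lemma 1 applies with $\xi=2e^{\epsilon n/50-\epsilon n/15}\le\delta/200$, and the mechanism is $(2\epsilon/3,\delta/100)$-differentially private.

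Finding a witness and testing membership in $\mathcal K_h$ are semidefinite programs. A witness supplies a unit ball inside $\mathcal K_h$. Use Fact 4 with $\zeta=\epsilon/12$ and with total failure probability and sampling error $\delta/10$. The resulting law $\tilde P$ and the ideal law $P$ satisfy
$$e^{-\epsilon/6}P(E)-\delta/10\le\tilde P(E)\le e^{\epsilon/6}P(E)+\delta/10.\tag{7}$$
Applying (7) to both neighbors gives $(\epsilon,\delta)$-differential privacy. ∎

## 7. UTILITY

### 7.1 Selection

Let $\Delta(r)=\max_h|q_h(r,D)-F(r)|$. The next lemma needs a moment bound for only one candidate at a time.

LEMMA 3. *Let $D$ be random. Suppose that some tilt $\theta$ in the list satisfies $\mathbb E\,e^{\theta\Delta(r)}\le e^{\epsilon t/24}$ for each $r$. Then, except with probability $5Je^{-\epsilon t/24}$, Algorithm 1 returns a candidate of regret at most $(3\ln|R|+\epsilon t/3)/\theta$.*

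PROOF. Let $Z^*=\sum_re^{\theta F(r)}$ and $\pi(r)=e^{\theta F(r)}/Z^*$. The distribution $\pi$ does not depend on $D$. By Markov's inequality, except with probability $2e^{-\epsilon t/24}$, both
$$Y_1=\sum_r\pi(r)e^{\theta\Delta(r)}\qquad\text{and}\qquad Y_2=\frac1{|R|}\sum_re^{\theta\Delta(r)}$$
are at most $e^{\epsilon t/12}$. Fix such a database.

At tilt $\theta$ we have $Z_0\le Z^*Y_1$. By Jensen's inequality,
$$Z_T\ge Z^*\sum_r\pi(r)e^{-\theta\Delta(r)}\ge Z^*/Y_1 .$$
Thus $Z_0/Z_T\le Y_1^2\le e^{\eta t/2}$, and the count in step 2 is $2t+1$. By Fact 1, except with probability $2Je^{-\epsilon t/24}$, step 3 selects a tilt $\theta'\ge\theta$.

The bound on $Y_2$ gives $\Delta(r)\le\Delta^*:=(\ln|R|+\epsilon t/12)/\theta$ for all $r$. Comparing each weight in step 4 with that of a best candidate, the regret exceeds $x$ with probability at most $|R|e^{\theta'(2\Delta^*-x)}$. For $x=2\Delta^*+(\ln|R|+\epsilon t/6)/\theta$, this is at most $e^{-\epsilon t/6}$. ∎

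THEOREM 4. *Suppose that the records are drawn independently from one population and that the score has spread $s$ for some guess $s$ in the list. Let $\varphi=H/(\epsilon n)$. With probability at least $1-\delta$, the regret of* $\mathsf{Select}$ *is at most*
$$\text{(a)}\quad Cs\left(\sqrt{H/n}+\varphi\ln(e+1/\varphi)\right),\qquad\text{(b)}\quad Cs\left(\varphi+\sqrt{\varphi\ln(e+1/\varphi)}\right)$$
*in the two cases of Definition 1. If $\epsilon n\le\ln|R|$, both bounds are $O\!\left(s\ln|R|/(\epsilon n)\right)$.*

PROOF. Rescale so that $s=1$. We verify the hypothesis of Lemma 3 for $\theta=\theta(1)$ and a fixed $r$. Each $q_h(r,D)$ equals $f(r,D_B)$ for some set $B$ of size $n-T\ge n/2$.

*Case (a).* Let $X_i=\ell(r,D_i)-F(r)$ and $\tau=\ln(n/T)$. Since $B$ omits $T$ indices,
$$\theta\Delta(r)\le\gamma\Big(\Big|\sum_iX_i\Big|+T\tau+\sum_i(|X_i|-\tau)_+\Big).$$
We have $2\gamma\le1$, $\mathbb EX_i=0$ and $\mathbb Ee^{|X_i|}\le2$. Expanding the exponential gives $\mathbb Ee^{\pm2\gamma X_i}\le1+4\gamma^2$. Jensen's inequality gives
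$$\mathbb Ee^{2\gamma(|X_i|-\tau)_+}\le(1+2e^{-\tau})^{2\gamma}\le e^{4\gamma T/n}.$$
By Cauchy–Schwarz and independence,
$$\ln\mathbb Ee^{\theta\Delta(r)}\le\tfrac12\ln2+2\gamma^2n+\gamma T(\tau+2)\le0.35+\frac{\epsilon t}{40}\le\frac{\epsilon t}{24},$$
where the last step uses $\epsilon t\ge24$.

*Case (b).* Let $u=\sqrt{nK}$. Summing over the $\binom nT$ sets $B$ and two signs gives $\mathbb Ee^{u\Delta(r)}\le e^{K+u^2/n}=e^{2K}$. Since $K\ge T\ln2$, we have $\theta/u=\epsilon t/(48K)\le1$. Jensen's inequality gives $\mathbb Ee^{\theta\Delta(r)}\le e^{2K\theta/u}=e^{\epsilon t/24}$.

In both cases Lemma 3 gives regret $O(H/\theta)$ with probability $1-\delta$. In case (a),
$$H/\theta=O\big(\varphi\ln(en/T)+\varphi\sqrt{\epsilon n/T}\big).$$
In case (b), $K\le2T\ln(en/T)$, so $H/\theta=O\big(\varphi\sqrt{(n/T)\ln(en/T)}\big)$. The stated bounds follow because $T/n=\Theta(\min\{1,\varphi\})$. Finally, if $\epsilon n\le\ln|R|$, then $\varphi\ge1$ and $H\le2\ln|R|$. ∎

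The number of guesses enters only through $\ln J$. An analyst who does not know the spread can therefore list all powers of two in a wide range.

COROLLARY 1. *Under the assumptions of Theorem 4, for $\alpha=\Omega(s)$, regret $\alpha$ is achieved with probability $1-\delta$ using*
$$n=O\!\left(\frac{s\ln|R|}{\alpha\epsilon}+\frac L\epsilon\right).$$

PROOF. Both bounds of Theorem 4 are $O(s(\varphi+\varphi^{1/3}))$. If $n$ is at least $C$ times the displayed expression, then $\varphi\le(\alpha/s+1)/C$. The regret is then $O((\alpha+s)C^{-1/3})$, which is at most $\alpha$ for large $C$. ∎

### 7.2 SNP panels

The cost of choosing a panel is of order $\sqrt k$, whatever constraints define the catalog.

COROLLARY 2. *For independent draws from a $b$-local population, any catalog, and $\alpha=\Omega(\sqrt{b/k})$,* $\mathsf{Panel}$ *has regret at most $\alpha k$ with probability $1-\delta$ using*
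$$n=O\!\left(\frac{\sqrt{bk}\,\ln(em/k)}{\alpha\epsilon}+\frac{\ln(1/\delta)}\epsilon\right).$$

PROOF. Let $X=\ell(r,x)-F(r)$ and $s=\sqrt{bk}$. By (1), $\mathbb Ee^{2|X|/s}\le2e^{1/2}<4$, so $\mathbb Ee^{|X|/s}\le2$. Apply Corollary 1 with $\ln|R|\le k\ln(em/k)$. ∎

Steinke and Ullman [28] show that $(1,1/(nm))$-differentially private top-$k$ selection, with $k\ll m$ and expected regret at most $k/10$ on all product distributions, requires $n=\Omega(\sqrt k\ln m)$. Corollary 2 matches this up to a constant factor.

### 7.3 All allele frequencies

The accuracy of $\mathsf{AllFreq}$ requires no sampling model. The trace condition below holds automatically for records in $[0,1]^m$.

THEOREM 5. *Let $\epsilon n\le m$, $\lambda(D)\le\lambda$ and $\operatorname{tr}\Sigma_D\le m/2$. With probability at least $1-\delta$, either implementation of* $\mathsf{AllFreq}$ *returns a vector $y$ with*
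$$\|y-\bar D\|\le3\rho=O\!\left(\frac{m\sqrt{1+\epsilon\lambda}}{\epsilon n}\right).$$

PROOF. Take $z=\bar D$ and $M=M_i=(1,z)(1,z)^\top$, so that $Q=\Sigma_D$. Let $v$ satisfy $\|v\|\le1$ and $v^\top\Sigma_Dv\le1$. Since $\|\Sigma_D\|\le\kappa$,
$$u^\top\Sigma_Du\le2v^\top\Sigma_Dv+2\kappa\|u-v\|^2 .$$
Thus (3) and (4) hold at level $n$.

For $v$ uniform in the unit ball, $\mathbb E\,v^\top\Sigma_Dv=\operatorname{tr}\Sigma_D/(m+2)\le1/2$. So at least half of the ball qualifies, and so does $v=0$. Every $\mathcal K_h$ therefore has volume at least $V/2$ and contains $\bar D$.

The probability of $\bot$ is at most $2e^{-\epsilon n/100}\le\delta/25$. By Lemma 2, any other output is within $3\rho$ of $\bar D$. For the approximate implementation, apply (7). ∎

COROLLARY 3. *Let $\epsilon n\le m$. Suppose that the records are drawn independently from a $b$-local population with mean $p$, or from $N(p,I/4)$ with $p$ arbitrary and $b=1$. With $\lambda=16b/\epsilon$, the output satisfies $\|y-p\|=O(\sqrt b\,m/(\epsilon n))$ with probability at least $1-3\delta$.*

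PROOF. Both populations satisfy (1). On the event of Fact 3, $\lambda(D)\le8b(n+m)/m\le\lambda$ and $\|\bar D-p\|^2\le8b(n+m)/n\le16b\,(m/(\epsilon n))^2$. In the Gaussian case, a chi-square bound gives the trace condition except with probability $e^{-nm/8}$. Both exceptional probabilities are at most $\delta$, because $m\ge250L$. Apply Theorem 5. ∎

We now show that the dependence on kinship is necessary, until it reaches the cost of the Gaussian mechanism.

THEOREM 6. *There are constants $c,C$ such that the following holds for $\lambda\ge16$, $\delta\le m^{-3}$ and $CL/\epsilon\le n\le cm$. Let $\Lambda=\min\{\epsilon\lambda,L\}$. Then*
$$\inf_{\mathcal M}\ \max_{D:\ \lambda(D)\le\lambda}\ \frac1m\,\mathbb E\|\mathcal M(D)-\bar D\|^2=\Theta\!\left(\min\left\{1,\frac{m(1+\Lambda)}{\epsilon^2n^2}\right\}\right),$$
*where records lie in $\{0,1\}^m$ and $\mathcal M$ ranges over $(\epsilon,\delta)$-differentially private mechanisms.*

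PROOF. We may clip all outputs to $[0,1]^m$, so the error per SNP is at most 1. If $\epsilon\lambda\le L$, the upper bound follows from Theorem 5, with $\bot$ replaced by $0$. Failures add at most $\delta\le m/(\epsilon n)^2$. If $\epsilon\lambda>L$, the Gaussian mechanism [13] has error $O(mL/(\epsilon n)^2)$ per SNP. It remains to prove the lower bound.

*The cohort.* If $\Lambda\le32$, let $G=1$. Otherwise let $G=\lfloor\Lambda/(16\epsilon)\rfloor$, so that $1\le\Lambda/32\le G\epsilon\le L/16$. In both cases $G\le\lambda/16$.

Draw $p$ uniformly from $[0,1]^m$. Draw $N=\lceil n/G\rceil\le2n/G$ independent founders $x_1,\dots,x_N$, with independent SNPs of frequencies $p$. Form $D$ by repeating each founder at most $G$ times. By Fact 3, $\lambda(D)\le8G(N+m)/m\le\lambda$ except with probability $e^{-m}$.

Let $y=\mathcal M(D)$, $a^2=\mathbb E\|y-p\|^2$ and $U_i=\langle y-p,x_i-p\rangle$.

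*Accuracy forces correlation.* The posterior mean of $p_j$ is $(1+\sum_ix_{ij})/(N+2)$. Hence $\sum_i(x_{ij}-p_j)$ and $2p_j-1$ have the same expectation given the founders. Also $\mathbb E[p_j(x_{ij}-p_j)]=0$. Therefore
$$\mathbb E\Big[(y_j-p_j)\sum_i(x_{ij}-p_j)\Big]=\mathbb E[y_j(2p_j-1)]=\tfrac16+2\,\mathbb E\big[(y_j-p_j)(p_j-\tfrac12)\big]\ge\tfrac1{12}-\mathbb E(y_j-p_j)^2 .$$
Summing over $j$ gives $\sum_i\mathbb EU_i\ge m/12-a^2$.

*Privacy limits correlation.* Let $y'$ be the output when founder $i$ is replaced by a fresh draw. Given $p$, it is independent of $x_i$ and distributed as $y$.

Suppose that $G=1$. Then $\langle y'-p,x_i-p\rangle$ has mean zero and second moment at most $a^2/4$. Fact 2 gives $\mathbb EU_i\le\epsilon a+2\delta m$.

Suppose instead that $\Lambda>32$. Let $Y=U_i/\|y-p\|$, with $0/0=0$, so that $Y^2\le m$. Define $Y'$ in the same way from $y'$. Hoeffding's inequality gives $\Pr[Y'^2>w]\le2e^{-2w}$. By group privacy,
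$$\mathbb EY^2\le\int_0^\infty\min\{1,2e^{G\epsilon-2w}\}\,dw+mGe^{G\epsilon}\delta\le\frac{G\epsilon+\ln2+1}2+1\le4G\epsilon .$$
Here we used $G\le m$, $e^{G\epsilon}\le(5/\delta)^{1/16}$ and $\delta\le m^{-3}$. Cauchy–Schwarz gives $\mathbb EU_i\le2a\sqrt{G\epsilon}$.

*Conclusion.* Summing over founders, in both cases,
$$\frac m{12}-a^2\le\frac{23\,a\,\epsilon n}{\sqrt{1+\Lambda}}+1 .$$
Since $m\ge250$, we get $a^2=\Omega(\Gamma)$, where $\Gamma=\min\{m,\ m^2(1+\Lambda)/(\epsilon n)^2\}$.

Let $\mathrm{err}$ be the maximum of $\mathbb E\|y-\bar D\|^2$ over databases with $\lambda(D)\le\lambda$. Since $\mathbb E\|\bar D-p\|^2\le mG/(4n)$,
$$a^2\le2\,\mathrm{err}+2me^{-m}+\frac{mG}{2n}\le2\,\mathrm{err}+\frac{2m(1+\Lambda)}{\epsilon n}.$$
The last term is at most $\max\{4/C,2c\}\,\Gamma$. For large $C$ and small $c$, this gives $\mathrm{err}=\Omega(\Gamma)$. ∎

### 7.4 Optimality of the tilted mechanism

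Finally, no mechanism improves on Theorem 4 in general when $\epsilon n\le\ln|R|$ and $\delta$ is small.

THEOREM 7. *Let $R=\{\pm1\}^d$, $\ell(r,x)=\langle r,x\rangle$ and $\delta\le\epsilon/\sqrt d$. Every population $N(\mu,I_d)$ gives spread $s=2\sqrt d$. For every $(\epsilon,\delta)$-differentially private mechanism with outputs in $R$, there is a $\mu$ on which the regret exceeds $s\ln|R|/(100\epsilon n)$ with probability at least $1/100$.*

PROOF. The claim about the spread holds because $\mathbb Ee^{|X|/2}<2$ for a standard normal $X$.

Draw $\mu\sim N(0,\tau^2I_d)$ with $\tau=\sqrt d/(10\epsilon n)$, and let $r$ be the output. The posterior mean of $\mu$ is $\sum_iD_i/(n+\tau^{-2})$. Hence $\mu$ and $\tau^2\sum_i(D_i-\mu)$ have the same expectation given $D$, and
$$\mathbb E\langle r,\mu\rangle=\tau^2\sum_i\mathbb E\langle r,D_i-\mu\rangle .$$

Replace record $i$ by a fresh draw, and apply Fact 2 conditionally on $\mu$ and both databases, with $B=\|D_i-\mu\|_1$. For the new output, the inner product with $D_i-\mu$ is distributed as $N(0,d)$. So each summand is at most $2\epsilon\sqrt d+2\delta d\le4\epsilon\sqrt d$, and $\mathbb E\langle r,\mu\rangle\le0.4\,\tau d$.

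Since $\mathbb E\|\mu\|_1\ge0.79\,\tau d$, the regret $\|\mu\|_1-\langle r,\mu\rangle$ has mean at least $0.39\,\tau d$. Its second moment is at most $4\tau^2d^2$. By Cauchy–Schwarz, it exceeds $0.19\,\tau d\ge s\ln|R|/(100\epsilon n)$ with probability at least $(0.2/2)^2=1/100$. The same then holds for some fixed $\mu$. ∎

## 8. RELATED WORK

The distance-score mechanism [20] is a form of what Asi and Duchi [3] call the inverse sensitivity mechanism. Liu et al. [24], Asi et al. [4] and Hopkins et al. [19] use related scores to turn robust estimators into private ones. Their guarantees require at least as many samples as the output has dimensions.

Our privacy analysis is closest to the restricted exponential mechanism of Brown et al. [5] and the volume test of Amin et al. [2]. Both truncate a depth score and follow the propose-test-release approach [12]. Lemma 1 and step 2 of Algorithm 1 adapt their ideas. What we add is the tilt, and the averaging argument of Lemma 3, which removes the size of the output space from the test.

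The max-min construction (2) is akin to the monotonization of Linder et al. [23] for black-box evaluation of real functions. Afzali et al. [1] study black-box evaluation in high dimension.

Other selection methods replace $|R|$ by the number of nearly optimal candidates [6, 9], which may still be exponential in our setting. FriendlyCore [29] exploits closeness of records in a metric. For selection, this means closeness on all candidates at once. Ghazi et al. [17] obtain a square-root saving when each record is a collection of independent examples, with extra factors in $1/\epsilon$ and $\ln(1/\delta)$.

For mean estimation with fewer samples than dimensions, recent upper bounds retain the factor $\sqrt{\ln(1/\delta)}$ [11, 16]. To our knowledge, Corollary 3 is the first to remove it in this regime for product distributions and spherical Gaussians. Steinke and Ullman [27] proved that the factor is necessary on worst-case data, using repeated records. Theorem 6 interpolates between the two situations.

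The overlap argument (5) comes from sum-of-squares robust estimation [22], and sampling the level sets of a convex relaxation follows [19]. The new element in Section 6.2 is constraint (4). It makes the diameter $2\rho$ plus lower-order terms, whereas losing any constant factor would force $\epsilon n=\Omega(m)$. Our lower bounds use the fingerprinting method [7, 8, 14, 21] and the repetition idea of [27].

## 9. CONCLUSION

Under approximate differential privacy, a small cohort can support selection from a very large output space. For independently sampled patients, it suffices that each candidate's score be concentrated, and the resulting regret is optimal up to a constant when $\epsilon n\le\ln|R|$ and $\delta$ is small. For allele frequencies, in the range of Theorem 6, the extra cost of a small $\delta$ is determined by the kinship of the cohort.

Several questions remain open. We do not know a polynomial-time version of $\mathsf{Panel}$, even without constraints. Our guarantees concern the average error over SNPs, and a matching bound on the maximum error would be valuable. The constants would also need to be reduced substantially before these mechanisms could compete with Gaussian noise at the values of $\delta$ used in practice.

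## References

[1] M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[2] K. Amin et al. Easy differentially private linear regression. In *ICLR*, 2023.

[3] H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[4] H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. In *ICML*, 2023.

[5] G. Brown et al. Covariance-aware private mean estimation without private covariance estimation. In *NeurIPS*, 2021.

[6] M. Bun et al. Private hypothesis selection. In *NeurIPS*, 2019.

[7] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In *SODA*, 2017.

[8] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[9] K. Chaudhuri, D. Hsu, and S. Song. The large margin mechanism for differentially private maximization. In *NIPS*, 2014.

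[10] E. Cohen et al. Generalized private selection and testing with high confidence. In *ITCS*, 2023.

[11] Y. Dagan et al. Dimension-free private mean estimation for anisotropic distributions. In *NeurIPS*, 2024.

[12] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[13] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[14] C. Dwork et al. Robust traceability from trace amounts. In *FOCS*, 2015.

[15] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38(1), 1991.

[16] R. Gaucher et al. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

[17] B. Ghazi et al. User-level differential privacy with few examples per user. In *NeurIPS*, 2023.

[18] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genet*, 4, 2008.

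[19] S. Hopkins et al. Robustness implies privacy in statistical estimation. In *STOC*, 2023.

[20] A. Johnson and V. Shmatikov. Privacy-preserving data exploration in genome-wide association studies. In *KDD*, 2013.

[21] G. Kamath et al. Privately learning high-dimensional distributions. In *COLT*, 2019.

[22] P. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In *STOC*, 2018.

[23] E. Linder et al. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

[24] X. Liu, W. Kong, and S. Oh. Differential privacy and robust statistics in high dimensions. In *COLT*, 2022.

[25] L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM J. Comput.*, 35(4), 2006.

[26] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[27] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 7(2), 2016.

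[28] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017.

[29] E. Tsfadia et al. FriendlyCore: Practical differentially private aggregation. In *ICML*, 2022.
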